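# Simplicity Bias in Deep Networks without Global Minimization of Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

Gatmiry, Li, Reddi and Jegelka proved that label noise SGD takes a two-layer network with a frozen output layer to the flattest interpolant, and that this interpolant has rank-one features. They hypothesized that the low-rank bias extends to deep networks. We prove that it does, but that it no longer comes from global flatness.

Consider any depth, linearly independent inputs, and any odd analytic activation with $\phi'(0),\phi'''(0)>0$. We show that small-step label noise SGD, run on all layers of a wide randomly initialized network, converges to an interpolant in which the neurons of every layer coincide up to sign. With two or more hidden layers, this limit is only a local minimizer of the sharpness. The infimum is zero, and networks with orthogonal features approach it. For the activations $z^p+\nu z$ and $n$ noisy labels, the least sharpness at feature rank $r$ is $ne^{-\Theta(r)}$, for $r$ up to a power of $n$. Our main tool is an error bound, uniform in the width, that controls the deviation from rank one by the Riemannian gradient of the sharpness.

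## 1 Introduction

Trained neural networks tend to have low-rank features, and the effect grows with depth (Huh et al., 2021). One candidate explanation is that gradient noise favors flat minima. For label noise SGD this preference is a theorem: as the step size tends to zero, the iterates fit the data and then follow the gradient flow of the trace of the Hessian along the zero-loss manifold (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022).

Gatmiry et al. (2024) completed this explanation for the model $\sum_j\phi(\theta_j^\top x)$ with $\phi',\phi'''>0$ and linearly independent inputs. There the flow finds a global minimizer of the sharpness, and at every global minimizer all neurons compute the same feature. They closed with the hypothesis that deeper networks have a similar low-rank bias, perhaps for the same reason. The hypothesis contains two questions.

> *(1) Does label noise SGD produce low-rank features in every layer of a deep nonlinear network?*

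> *(2) If so, is this because the flattest deep networks have low-rank features?*

We answer yes to the first and no to the second.

| Result | Setting | Conclusion |
|---|---|---|
| Theorem 3.4 | any depth, large width | In an invariant region, all stationary points have rank-one features |
| Theorem 3.5 | also Gaussian initialization | The flow enters this region and the neurons of every layer merge |
| Theorem 3.6 | two or more hidden layers | Networks with orthogonal features have sharpness tending to zero |
| Theorem 3.7 | also $\phi=z^p+\nu z$, noisy labels | The least sharpness at rank $r$ is $ne^{-\Theta(r)}$ |

*Table 1: Main results.*

The consequence for the algorithm is the following.

**Theorem 1.1 (Collapse at every depth).** *Fix a number $L\ge1$ of hidden layers and a noise level $\sigma>0$, and let Assumptions 3.1–3.3 hold. With probability over the initialization tending to one as the width $m\to\infty$, there is a network $\theta^*$ of zero loss with these properties.*

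1. *For every $\epsilon\in(0,1/2)$ and every small enough step size $\eta$, label noise SGD satisfies $\|\theta[N]-\theta^*\|\le\epsilon$ with probability at least $1-\epsilon$, after $N=O(\eta^{-2}\sigma^{-2}\log(1/\epsilon))$ steps. The implied constant does not depend on $\epsilon,\eta,\sigma$.*
2. *In each hidden layer of $\theta^*$, all $m$ neurons agree up to sign on the training set. Every feature matrix, before or after the activation, has rank exactly one.*
3. *The network $\theta^*$ is a local minimizer of the sharpness among interpolants. Its sharpness tends to a positive constant as $m\to\infty$, whereas for $L\ge2$ the infimum over interpolants is zero.*

- **Simplicity bias.** The two-layer argument solves the stationarity equations one neuron and one sample at a time. In a deep network these equations are coupled through the trained weights. We use instead that each neuron of a wide network receives a small signal, so the dynamics start out close to those of a linear network. This comparison cannot give the theorem by itself. The linear dynamics commute with rotations of each layer and do not merge neurons, and the comparison holds only on bounded time intervals. We show that the cubic term of $\phi$ breaks the rotation symmetry with the same sign in every layer, and we control the resulting slow motion for all time.

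- **Flatness versus rank.** In a very flat deep network, most labels must be nearly critical values of the function computed by the upper layers. With low-rank features and a polynomial activation there are few such values. An algorithm that approached the infimum of the sharpness would therefore have to produce features of high rank.

## 2 Related Work

**Convergence of sharpness minimization.** The closest work is Gatmiry et al. (2024). Their theorem allows any width and any initialization, and one layer is trained. Convergence of the same flow is known for diagonal linear networks (Li et al., 2022) and for two-layer linear matrix sensing (Stéphanovitch and Stromme, 2026); the latter paper studies greater depth experimentally. Zhang et al. (2026) analyze label noise in two-layer linear networks. We know of no earlier result that identifies the limit of this flow from random initialization in a deep nonlinear network.

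**Structure of flat minima.** Flat minima of deep linear networks are described by Mulayoff and Michaeli (2020), Gatmiry et al. (2023) and Xu et al. (2026). Our computation of the linear optimum is of the same kind as theirs. Wen et al. (2023) and Vardhan et al. (2026) study the flattest two-layer homogeneous networks, and Proposition 3.8 uses the sample-by-sample homogeneity bound found in the former.

**Merging of neurons.** Chen et al. (2023) give a local condition under which noise attracts SGD to networks with repeated neurons. Andriushchenko et al. (2023) observe low-rank features under sharpness-aware minimization and explain them locally.

## 3 Main Results

**Problem Setup.** The network has $L$ hidden layers of width $m$ and a scalar output. All weights $\theta=(W_1,\dots,W_{L+1})$ are trained. On the data $(x_i,y_i)_{i\le n}$, with $x_i\in\mathbb R^d$,
$$h_0^i=x_i,\qquad z_\ell^i=W_\ell h_{\ell-1}^i,\qquad h^i_\ell=\phi(z_\ell^i),\qquad f_i(\theta)=W_{L+1}h_L^i .$$
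The matrices $X,Z_\ell,H_\ell$ have columns $x_i,z_\ell^i,h^i_\ell$. A network is *collapsed* if, in every $Z_\ell$, the rows are nonzero and equal up to sign.

Products, powers and scalar functions of vectors act coordinatewise. Unmarked norms are Euclidean or Frobenius, and $D$ is the Euclidean derivative. The backpropagated vectors are
$$\delta^i_{L+1}=1,\qquad g^i_\ell=W_{\ell+1}^\top\delta^i_{\ell+1},\qquad\delta_\ell^i=\phi'(z^i_\ell)g_\ell^i.$$
The loss is $\mathcal L=\frac12\|f-y\|^2$. Where it vanishes, the trace of its Hessian is
$$S(\theta)=\sum_i\|Df_i\|^2=\sum_{i}\sum_{\ell=1}^{L+1}\|\delta_\ell^i\|^2\|h_{\ell-1}^i\|^2. \tag{1}$$

Let $\mathcal M$ be the manifold of points where $f=y$ and $Df$ has rank $n$. A step of label noise SGD picks $i$ uniformly, adds an independent uniform element of $\{\pm\sigma\}$ to $y_i$, and takes a gradient step of size $\eta$ on $\frac12(f_i-y_i)^2$. Let $\Phi(\theta)$ be the limit of the gradient flow of $\mathcal L$ from $\theta$. As $\eta\to0$, the iterates $\theta[k]$ follow
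$$\tfrac{d}{dt}\theta(t)=-\nabla S(\theta(t)),\qquad\theta(0)=\Phi(\theta[0]), \tag{2}$$
where $\nabla$ is the gradient on $\mathcal M$ (see Appendix A).

**Assumption 3.1 (Activation).** $\phi$ is odd and real analytic, $\nu:=\phi'(0)>0$, and $\phi'''(0)>0$.

This covers $\sinh$ and the examples $z^{2k+1}+\nu z$ of Gatmiry et al. (2024) with $k=1$. Their sign conditions are needed only at the origin.

**Assumption 3.2 (Data).** $\|x_i\|=1$ for all $i$, $X^\top X\succeq\mu I$ with $\mu>0$, and $y\ne0$.

**Assumption 3.3 (Initialization).** The initial weights are independent centered Gaussians. Their variance is constant within each layer and lies in $[1/(Km),K/m]$ for a fixed $K$.

For $m\ge d$ this includes the usual Glorot initialization. Constants $c,C>0$ and $O(\cdot)$ terms may depend on $\phi,L,K,n,\mu,y$, but not on $m$. We write $C_m$ for a constant that may depend on $m$.

### 3.1 Characterization of Stationary Points

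**Theorem 3.4 (Stationary points).** *For all large $m$ there is a relatively open set $\mathcal B\subset\mathcal M$, defined in (7), with the following properties.*

1. *Every trajectory of $-\nabla S$ that meets $\mathcal B$ remains in $\mathcal B$ and converges to a stationary point in $\mathcal B$.*
2. *At every stationary point in $\mathcal B$, all $Z_\ell$ and $H_\ell$ have rank one. The point is either collapsed or a strict saddle.*
3. *The collapsed stationary points in $\mathcal B$ minimize $S$ over $\mathcal B$. They have the same features up to the signs of neurons, and their sharpness is*
$$S_m=(L+1)\big(n\nu^{2L}\|y\|^{2L}\big)^{1/(L+1)}+O(1/m).$$

### 3.2 Convergence Rate

**Theorem 3.5 (Convergence from random initialization).** *With probability tending to one as $m\to\infty$, the limit $\Phi(\theta[0])$ exists and lies in $\mathcal M$, and the flow (2) exists for all time and enters $\mathcal B$. Moreover, it converges exponentially fast to a collapsed stationary point, with constants that may depend on $m$ and $\theta[0]$.*

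### 3.3 The Flattest Networks

With one hidden layer, this limit is essentially the flattest network. Indeed, if $L=1$ and $\phi'\ge\nu$, every interpolant has
$$S\ge\|H_1\|^2+n\nu^2\|W_2\|^2\ge2\nu\sqrt n\,\|y\|=S_m-O(1/m).$$
This fails as soon as there is a second hidden layer.

**Theorem 3.6 (No flattest network).** *Let Assumptions 3.1 and 3.2 hold, with $L\ge2$ and $m\ge4n$. The infimum of $S$ over interpolants is zero and is not attained. It is approached by points of $\mathcal M$ at which every $Z_\ell^\top Z_\ell$ and $H_\ell^\top H_\ell$ is a positive multiple of $I_n$.*

Let $S_{\min}(r)$ be the infimum of $S$ over interpolants, of any width, with $\operatorname{rank}Z_\ell\le r$ for all $\ell$.

**Theorem 3.7 (Sharpness versus rank).** *Let $L\ge2$ and $\phi(z)=z^p+\nu z$, with $p\ge3$ odd and $\nu>0$. Let the inputs be linearly independent unit vectors. Let the labels be independent, with values in $[-B,B]$ and densities at most $B$. There are $c,C>0$, depending only on $\phi,L,B$, such that with probability at least $1-Ce^{-cn}$,*
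$$ne^{-Cr}\le S_{\min}(r)\le ne^{-cr}\qquad\text{for all }C\le r\le n^c .$$

So every sufficiently flat interpolant has a layer of rank greater than $n^c$. In particular, Theorem 3.5 cannot hold for all initializations. For $\phi=z^3+\nu z$ and $m\ge4n$, the condition $S(\Phi(\theta[0]))<S_{\min}(\lfloor n^c\rfloor)$ defines a nonempty open set. From this set, neither the flow nor any of its limit points has all ranks at most $n^c$.

Global flatness does imply collapse at every depth in the following homogeneous case.

**Proposition 3.8 (Cube activation and binary labels).** *Let Assumption 3.2 hold, with $\phi(z)=z^3$ and $y\in\{\pm1\}^n$. For all $L$ and $m$, the minimum of $S$ over interpolants is attained, and every minimizer is collapsed.*

## 4 Proof Sketches

### 4.1 Additional Notation

We make two reductions for Theorems 3.4 and 3.5. First, only the restriction of $W_1$ to the span of the inputs matters or moves, so we take $d=n$. Second, we divide $z_\ell$ by $\nu^{\ell-1}$, $h_\ell$ by $\nu^\ell$ and $y$ by $\nu^L$. This leaves the weights unchanged, multiplies $\mathcal L$ and $S$ by $\nu^{-2L}$, and gives layer $\ell$ the activation
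$$\phi_\ell(s)=s+\psi_\ell(s),\qquad\psi_\ell(s)=\kappa_\ell s^3+O(s^5),\qquad\kappa_\ell>0.$$
A superscript $0$ refers to the *linear* network with the same weights. Put $R(\theta)=\max(1,\max_\ell\|W_\ell\|_{\rm op})$.

**Coordinates.** The vector $g_\ell^0=(W_{L+1}\cdots W_{\ell+1})^\top$ does not depend on the sample. When $g_1^0\neq0$, define
$$\gamma_\ell=\|g^0_\ell\|,\qquad u_\ell=g_\ell^0/\gamma_\ell,\qquad Q_\ell=I-u_\ell u_\ell^\top,\qquad\gamma_{L+1}=u_{L+1}=1.$$
Since $W_\ell^\top u_\ell=(\gamma_{\ell-1}/\gamma_\ell)u_{\ell-1}$ for $\ell\ge2$, we have
$$W_1=\gamma_1^{-1}u_1(f^0)^\top X^{-1}+\xi_1,\qquad W_\ell=\frac{\gamma_{\ell-1}}{\gamma_\ell}u_\ell u_{\ell-1}^\top+\xi_\ell+M_\ell, \tag{3}$$
where
$$\xi_1=Q_1W_1,\qquad\xi_\ell=Q_\ell W_\ell u_{\ell-1}u_{\ell-1}^\top,\qquad M_\ell=W_\ell Q_{\ell-1}=Q_\ell W_\ell Q_{\ell-1}.$$
For fixed $u$, the quantities $\gamma,f^0,\xi,M$ can be varied independently. Induction gives $Z_\ell^0=\gamma_\ell^{-1}u_\ell(f^0)^\top+E_\ell$, where $u_\ell^\top E_\ell=0$ and
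$$E_1=\xi_1X,\qquad E_\ell=\gamma_{\ell-1}^{-1}\xi_\ell u_{\ell-1}(f^0)^\top+M_\ell E_{\ell-1}. \tag{4}$$
Therefore $S^0=U+V$, with
$$U=n\gamma_1^2+\|f^0\|^2\sum_{\ell=1}^L\frac{\gamma_{\ell+1}^2}{\gamma_\ell^2},\qquad V=\sum_{\ell=1}^L\gamma_{\ell+1}^2\|E_\ell\|^2. \tag{5}$$

The function $V$ is a quadratic form in $\xi$. If $\|f^0\|$ and all $\gamma_\ell$ lie between positive constants, solving (4) for $\xi$ gives
$$\|\xi\|\le C\,R(\theta)\sqrt V. \tag{6}$$

As a function of $\log\gamma\in\mathbb R^L$, $U$ is a positive combination of exponentials of $L+1$ linear forms that span the dual space and sum to zero. So it is coercive and has positive definite Hessian. At its minimizer $\gamma_\star(f^0)$ all terms are equal, and its value is
$$S_\star(f^0)=(L+1)\big(n\|f^0\|^{2L}\big)^{1/(L+1)}.$$
We write $\gamma_\star,S_\star$ for the values at $f^0=y$.

Finally, set
$$\zeta=\|\gamma-\gamma_\star\|+\|f^0-y\|+\|\xi\|,\qquad q=\sum_{\ell\le L}\|u_\ell\|_4^4,\qquad\tau=\max_{\ell\le L}\|Q_\ell u_\ell^3\|.$$
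The quantity $\tau$ vanishes exactly when the nonzero entries of each $u_\ell$ have equal magnitude. We work in the compact set
$$\Omega=\{\theta:\ \zeta\le\rho,\ \ \|u_\ell\|_4\le\rho\ \ (\ell\le L),\ \ \|M_\ell\|_{\rm op}\le R_1+1\ \ (2\le\ell\le L)\}.$$
Here $R_1$ is the constant of Lemma 4.4. The radius $\rho>0$ is a small constant chosen after $R_1$, and the constants in the estimates below do not depend on it.

### 4.2 Proof Sketch of Theorem 3.4

The first step shows that the nonlinearity penalizes $\|u_\ell\|_4$ in every layer. A feature therefore cannot concentrate on a few neurons while the sharpness stays near $S_\star$.

**Lemma 4.1 (Energy barrier).** *On $\mathcal M\cap\Omega$, $\ S-S_\star\ge c(\zeta^2+q)$.*

The second step is the main estimate. We test the gradient against a rotation of one layer, to which the linear network contributes nothing, and against the direction $\xi$.

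**Lemma 4.2 (Error bound).** *On $\mathcal M\cap\Omega$, $\ \tau+\|\xi\|\le C\|\nabla S\|$.*

The value of $S$ does not bound the blocks $M_\ell$, so these could in principle drift away over a long time. The error bound prevents this.

**Lemma 4.3 (Bounded drift).** *Along the flow in $\mathcal M\cap\Omega$, $\frac d{dt}\|M_\ell\|_{\rm op}\le C_1\|\nabla S\|^2$ for almost every $t$.*

Thus $\|M_\ell\|_{\rm op}+C_1S$ is nonincreasing, and the flow is trapped in
$$\mathcal B=\{\theta\in\mathcal M\cap\Omega:\ S<S_\star+\rho^5,\ \ \|M_\ell\|_{\rm op}+C_1(S-S_\star)<R_1+\tfrac12\ \text{ for all }\ell\}. \tag{7}$$
At a stationary point, Lemma 4.2 gives $\tau=0$ and $\xi=0$, which implies rank one. If some neuron is unused, rotating the feature toward it decreases $S$ to second order. Appendix C has the full proof.

### 4.3 Proof Sketch of Theorem 3.5

It remains to reach $\mathcal B$. We show that both flows of the linear network converge at rates independent of $m$. By rotation invariance, their features are spread over many neurons. The nonlinear flows therefore stay close to them on bounded time intervals.

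**Lemma 4.4 (Entry).** *There is a constant $R_1$ such that, for every $\rho'>0$, the following holds with probability tending to one. The limit $\Phi(\theta[0])$ exists in $\mathcal M$, and the flow (2) reaches a point with $R\le R_1$, $\zeta\le\rho'$ and $\max_{\ell\le L}\|u_\ell\|_4\le\rho'$.*

Appendix D proves this lemma and the exponential rate.

### 4.4 Proof Sketch of Theorems 3.6 and 3.7

Two neurons with tiny activations can implement an odd function that has value $1$ and slope $0$ at a chosen point. Such a pair transmits one bit of the label and passes no gradient back. Using $r$ bits leaves a residual of size $2^{-r}$, which gives the upper bounds.

Conversely, if $\|Df_i\|$ is small, then some layer has bounded $z_\ell^i$ and small $\delta_\ell^i$. So $y_i$ is a nearly critical value of a polynomial in $\operatorname{rank}Z_\ell$ variables. A quantitative Sard theorem limits the measure of such values. Appendix E has the details.

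## 5 Conclusion

The rank-one bias found by Gatmiry et al. (2024) persists at every depth, with all layers trained. In deep networks it is a property of the local minimum that the dynamics select, and it conflicts with global minimization of the sharpness.

Our convergence theorem needs scalar outputs, an odd activation, linearly independent inputs and a small step size. It also needs a large width, for which we give no explicit threshold. At this width and initialization the pre-activations are small. The behavior from initializations with pre-activations of order one remains open.

## A Proof of Theorem 1.1

On $\mathcal M$, the Hessian of $\mathcal L$ is $Df^\top Df$, whose rank equals the codimension of $\mathcal M$. So the framework of Li et al. (2022) applies. We use it in the following form (their Lemma 4.3, Theorem 4.6 and its label noise corollary).

**Fact A.1.** *The set $\mathcal U$ of points whose loss flow converges to a point of $\mathcal M$ is an open neighborhood of $\mathcal M$. The map $\Phi$ is $C^1$ on $\mathcal U$, and at points of $\mathcal M$ its derivative is the projection onto the tangent space. If $\theta[0]\in\mathcal U$ and (2) has a solution in $\mathcal M$ for all time, then for each $t>0$,*
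$$\theta\big[\lfloor4nt/(\sigma\eta)^2\rfloor\big]\to\theta(t)\quad\text{in probability as }\eta\to0.$$

Let $\theta^*$ be the limit in Theorem 3.5. Choose $t=O(\log(1/\epsilon))$ with $\|\theta(t)-\theta^*\|\le\epsilon/2$. Fact A.1 gives claim 1. Claims 2 and 3 follow from Theorems 3.4–3.6. ∎

## B Derivative Formulas

Let $\omega(\theta)$ be the largest absolute entry of the $Z_\ell^0$ and $g^0_\ell$, $\ell\le L$. It is $C$-Lipschitz where $R\le C$.

**Lemma B.1 (Comparison with the linear network).** *Where $R(\theta)$ is bounded by a constant, the multilinear operator norms satisfy*
$$\|D^kf\|+\|D^kf^0\|\le C\quad(k\le4),\qquad\|D^k(f-f^0)\|\le C\omega\quad(k\le3).$$
*Consequently, $\|D^k(S-S^0)\|\le C\omega$ for $k\le2$.*

*Proof.* All $z_\ell^i$ have bounded norm. Since $\|vv'\|\le\|v\|\|v'\|$, the coordinatewise maps $\phi_\ell$ have derivatives bounded independently of $m$ on bounded sets. The chain rule gives the first claim.

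Induction over the layers shows that $z_\ell^i,h_\ell^i,g_\ell^i$ are within $C\omega$ of their linear counterparts. In particular, their sup norms are $O(\omega)$. Now expand $D^kf_i$ by the chain rule, for $k\le3$.

- The terms with no $\phi''$ or $\phi'''$ differ by $O(\omega)$ from the terms of $D^kf_i^0$, since $\|\phi_\ell'(z^i_\ell)-1\|_\infty=O(\omega)$.
- The terms containing $\phi''$ are $O(\omega)$, since $\phi_\ell''(0)=0$.
- A term containing $\phi'''$ has the form $\langle g_\ell^i,\phi_\ell'''(z_\ell^i)v_1v_2v_3\rangle$ with bounded $v_j$. It is $O(\|g_\ell^i\|_\infty)$. ∎

The first layer gives $Df^0(Df^0)^\top\succeq\mu\gamma_1^2I$. On $\Omega$ we have $R\le C$ and $\omega\le C\rho$, so $DfDf^\top\succeq cI$ there. In particular, $\mathcal M\cap\Omega$ is compact.

**The Lagrangian.** For $\alpha\in\mathbb R^n$, put $\Lambda_\alpha=S/2-\langle\alpha,f\rangle$. On $\mathcal M$,
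$$\nabla S=2D\Lambda_\alpha\quad\text{for}\quad\alpha=\alpha(\theta):=\tfrac12(DfDf^\top)^{-1}Df\,DS.$$
The multiplier $\alpha$ is always held fixed when $\Lambda_\alpha$ is differentiated.

For $\theta\in\Omega$, let $\theta_\star$ have the same $u$ and $M$, and $(\gamma,f^0,\xi)=(\gamma_\star,y,0)$. Then $\|\theta-\theta_\star\|\le C\zeta$. The nonnegative function $S^0-S_\star(f^0)$ vanishes at $\theta_\star$. Hence the multiplier of the linear network at $\theta_\star$ is
$$\alpha_\star=\tfrac12DS_\star(y)=LT\,y/\|y\|^2,\qquad T:=S_\star/(L+1).$$
By Lemma B.1, $\alpha(\theta)=\alpha_\star+O(\rho)$ on $\Omega$.

Fix a sample $i$ and omit its index. Let $\hat z_\ell,\hat h_\ell$ be the derivatives of $z_\ell,h_\ell$ in the direction $Df_i=(\delta_\ell h_{\ell-1}^\top)_\ell$. Let $\hat g_\ell,\hat\delta_\ell$ be the derivatives of $g_\ell,\delta_\ell$ in that direction, minus $\alpha_ig_\ell$ and $\alpha_i\delta_\ell$ respectively. Starting from $\hat h_0=0$ and $\hat\delta_{L+1}=-\alpha_i$,
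$$\begin{aligned}\hat z_\ell&=\|h_{\ell-1}\|^2\delta_\ell+W_\ell\hat h_{\ell-1},&\hat h_\ell&=\phi_\ell'(z_\ell)\hat z_\ell,\\ \hat g_\ell&=\|\delta_{\ell+1}\|^2h_\ell+W_{\ell+1}^\top\hat\delta_{\ell+1},&\hat\delta_\ell&=\phi_\ell'(z_\ell)\hat g_\ell+\phi_\ell''(z_\ell)\hat z_\ell g_\ell.\end{aligned} \tag{8}$$
Since $D\Lambda_\alpha=\sum_i(D^2f_i\,Df_i-\alpha_iDf_i)$, we get
$$\partial_{W_\ell}\Lambda_\alpha=\sum_i\big(\hat\delta_\ell h_{\ell-1}^\top+\delta_\ell\hat h_{\ell-1}^\top\big). \tag{9}$$

Put $w=\max_{\ell\le L}\|u_\ell^3\|$. On $\Omega$, $w\le\rho\sqrt q$.

**Lemma B.2 (Sign of the cubic term).** *There are scalars $a,b,\hat a,\hat b$, depending on $\ell$ and $i$ but not on $m$ or $\theta$, with the following property. For $\theta\in\Omega$, $\|\alpha-\alpha_\star\|\le1$, and activations $\mathrm{id}+\lambda\psi_\ell$ with $\lambda\in[0,1]$,*
$$(z_\ell,g_\ell,\hat z_\ell,\hat g_\ell)=(au_\ell,bu_\ell,\hat au_\ell,\hat bu_\ell)+O(\zeta+w+\|\alpha-\alpha_\star\|).$$
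*Moreover, $\Gamma_\ell:=\kappa_\ell\sum_i(a^3\hat b+3a^2\hat ab)$ is positive for every $\ell\le L$.*

*Proof.* Consider the linear network at $(\theta_\star,\alpha_\star)$. By (3) and (8), all vectors of layer $\ell$ are multiples of $u_\ell$. This defines the four scalars, with $a=y_i/\gamma_{\star\ell}$ and $b=\gamma_{\star\ell}$.

Insert these vectors into the recursions of the nonlinear network at $(\theta,\alpha)$. The nonlinear terms are bounded coordinatewise by $C|u_\ell|^3$. So each recursion holds up to an error $O(\zeta+w+\|\alpha-\alpha_\star\|)$. Each step is $C$-Lipschitz, and the estimate follows by induction.

Let $\pi_i=y_i^2/\|y\|^2$. For the linear network at $\theta_\star$, the $(i,\ell)$ summand of (1) is $T/n$ if $\ell=1$ and $T\pi_i$ otherwise. Pair the recursion for $\hat z_\ell$ with $g_\ell$, pair the recursion for $\hat g_\ell$ with $z_\ell$, and telescope:
$$\hat ab=T/n+(\ell-1)T\pi_i,\qquad a\hat b=(L+1-\ell)T\pi_i-\alpha_{\star i}y_i=-(\ell-1)T\pi_i.$$
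Therefore
$$\Gamma_\ell=\frac{\kappa_\ell T}{\gamma_{\star\ell}^{2}}\sum_iy_i^2\Big(\frac3n+2(\ell-1)\pi_i\Big)>0.\qquad∎$$

**Lemma B.3 (Transverse components and rotations).** *Let $\theta\in\Omega$ and $\alpha=\alpha_\star+O(\rho)$.*

*(a) If $v$ is any of $z_\ell,h_\ell,g_\ell,\delta_\ell$ or their hatted versions, then $\|Q_\ell v\|\le C(\tau+\|\xi\|)$.*

*(b) Let $v\perp u_\ell$ be a unit vector and $A=vu_\ell^\top-u_\ell v^\top$. Let $\theta_A$ be the direction with blocks $AW_\ell$ and $-W_{\ell+1}A$ in positions $\ell$ and $\ell+1$, and zero elsewhere. Then*
$$D\Lambda_\alpha[\theta_A]=4\Gamma_\ell\langle v,u_\ell^3\rangle+O\big(\rho(\tau+\|\xi\|)\big).$$

*Proof.* Write $u=u_\ell$. For an odd analytic function $\chi(s)=s\tilde\chi(s^2)$,
$$\|Q_\ell\chi(u)\|^2=\tfrac12\sum_{j,k}u_j^2u_k^2\big(\tilde\chi(u_j^2)-\tilde\chi(u_k^2)\big)^2.$$
Comparing with the case $\chi(s)=s^3$ gives
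$$\|Q_\ell\chi(u)\|\le\tau\sup_{[0,\rho^2]}|\tilde\chi'|. \tag{10}$$
The functions $\chi$ used below depend analytically on bounded scalar parameters. So the right side of (10) is $O(\tau)$ uniformly, and it is $O(\rho^2\tau)$ when $\chi(s)=O(s^5)$.

(a) We use induction along the recursions. For the linear steps, (3) gives
$$Q_1z_1=\xi_1x_i,\qquad Q_\ell W_\ell=\xi_\ell+M_\ell Q_{\ell-1},\qquad Q_{\ell-1}W_\ell^\top=M_\ell^\top Q_\ell.$$
Each coordinatewise step is Lipschitz and jointly odd in its arguments. Replacing the arguments by their projections onto $u$ costs $O(\tau+\|\xi\|)$. The result has the form $\chi(u)$, and (10) applies.

(b) Substitute (8) into (9). The terms $\delta^\top A\delta$ and $h^\top Ah$ vanish because $A$ is antisymmetric. With all vectors taken in layer $\ell$, this leaves
$$D\Lambda_\alpha[\theta_A]=\sum_i\big(\hat\delta^\top Az+\delta^\top A\hat z-\hat g^\top Ah-g^\top A\hat h\big).$$
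The linear part of the activation cancels, so the right side equals
$$\sum_i\Big[\big(\psi'(z)\hat g+\psi''(z)\hat zg\big)^\top Az+\big(\psi'(z)g\big)^\top A\hat z-\hat g^\top A\psi(z)-g^\top A\big(\psi'(z)\hat z\big)\Big].$$

By Lemma B.2, the vectors $z,g,\hat z,\hat g$ have norms $O(1)$ and sup norms $O(\rho)$. On this convex set the last expression is $O(\rho)$-Lipschitz. By (a), we may replace the four vectors by their projections onto $u$, at a cost $O(\rho(\tau+\|\xi\|))$. The coefficients of these projections are $a,b,\hat a,\hat b$ up to $O(\rho)$.

Since $Au=v$ and $u^\top A=-v^\top$, the result is $\langle v,\chi(u)\rangle$ for an odd $\chi$ with no linear term. Its cubic coefficient is
$$\kappa_\ell\sum_i\big(3a^3\hat b+6a^2\hat ab+3a^2\hat ab+a^3\hat b+3a^2\hat ab\big)+O(\rho)=4\Gamma_\ell+O(\rho).$$
Finally, $|\langle v,u^3\rangle|\le\tau$, and the higher terms of $\chi$ contribute $O(\rho^2\tau)$ by (10). ∎

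## C Full Proof of Theorem 3.4

### C.1 Proof of Lemma 4.1

Take $\alpha=\alpha_\star$, fix $\theta$, and use the activations $\mathrm{id}+\lambda\psi_\ell$. Then $\partial_\lambda f_i=\sum_\ell\langle g_\ell,\psi_\ell(z_\ell)\rangle$. Since $\partial_\lambda\frac12\|Df_i\|^2=D(\partial_\lambda f_i)[Df_i]$,
$$\partial_\lambda\Lambda_\alpha=\sum_{i,\ell}\big(\langle\hat g_\ell,\psi_\ell(z_\ell)\rangle+\langle g_\ell,\psi_\ell'(z_\ell)\hat z_\ell\rangle\big).$$

Both expressions are sums over neurons of smooth functions that vanish to fourth order at the origin. Replace the four vectors by the multiples of $u_\ell$ from Lemma B.2. If $v_j$ is the largest resulting change in coordinate $j$, then $\|v\|\le C(\zeta+w)$. The cost of the replacement is at most
$$C\sum_j(|u_{\ell j}|+v_j)^3v_j\le C(w\|v\|+\|v\|^4).$$
Replacing $\psi_\ell$ by its cubic term costs a further $O(w^2)$. Because $w\le\rho\sqrt q$ and $\zeta\le\rho$, all these errors are $O(\rho(q+\zeta^2))$. Integrating over $\lambda$ gives
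$$\Lambda_\alpha-\Lambda_\alpha^0=\sum_\ell\Gamma_\ell\|u_\ell\|_4^4+O\big(\rho(q+\zeta^2)\big),\qquad\|f-f^0\|\le C(q+\zeta^2). \tag{11}$$

Next, use (5), (6), the positive Hessian of $U$, and Taylor expansion of $S_\star(\cdot)$ and $\gamma_\star(\cdot)$ at $y$. They give
$$S^0\ge S_\star+2\langle\alpha_\star,f^0-y\rangle+c\zeta^2-C\|f^0-y\|^2.$$
On $\mathcal M$ we have $f=y$, so $S=S^0+2\langle\alpha_\star,y-f^0\rangle+2(\Lambda_\alpha-\Lambda^0_\alpha)$. With (11) and $\Gamma_\ell>0$, this yields $S-S_\star\ge(c-C\rho)(\zeta^2+q)$. ∎

### C.2 Proof of Lemma 4.2

Take $\alpha=\alpha(\theta)$. If $\tau>0$, apply Lemma B.3(b) in a layer that attains $\tau$, with $v=Q_\ell u_\ell^3/\tau$. Since $\|\theta_A\|\le C$ and $\rho$ is small,
$$\tau\le C\|\nabla S\|+C\rho\|\xi\|. \tag{12}$$

Let $\theta_s\in\Omega$ be $\theta$ with $\xi$ replaced by $s\xi$, for $s\in[0,1]$, and put $k(s)=\Lambda_\alpha(\theta_s)$. By (5), $\Lambda^0_\alpha(\theta_s)$ is a constant plus $s^2V(\theta)/2$. Lemma B.1 and (6) give
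$$k''(s)\ge V(\theta)-C\rho\|\xi\|^2\ge c\|\xi\|^2.$$
Since $\xi_\ell=Q_\ell\xi_\ell$, formula (9) and Lemma B.3(a) at $\theta_0$ give $|k'(0)|\le C\tau\|\xi\|$. Also $k'(1)\le\|\nabla S\|\|\xi\|$. Hence $\|\xi\|\le C(\|\nabla S\|+\tau)$. Together with (12), this proves the lemma for small $\rho$. ∎

### C.3 Proof of Lemma 4.3

Consider a time at which the Lipschitz function $\|M_\ell\|_{\rm op}$ is differentiable. If $M_\ell=0$, its derivative is zero. Otherwise take top left and right singular vectors $v\perp u_\ell$ and $v'\perp u_{\ell-1}$. Differentiating $M_\ell=W_\ell Q_{\ell-1}$ gives
$$\tfrac d{dt}\|M_\ell\|_{\rm op}=-2v^\top(\partial_{W_\ell}\Lambda_\alpha)v'-(v^\top\xi_\ell u_{\ell-1})\big\langle\tfrac d{dt}u_{\ell-1},v'\big\rangle.$$
By (9) and Lemma B.3(a), the first term is $O((\tau+\|\xi\|)^2)$. The second is $O(\|\xi\|\|\nabla S\|)$, since $u_{\ell-1}$ is Lipschitz in $\theta$. Now apply Lemma 4.2. ∎

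### C.4 Proof of Theorem 3.4

**Invariance and convergence.** On $\mathcal B$, Lemma 4.1 gives $\zeta^2+q\le C\rho^5$ and $S\ge S_\star$. Thus $\zeta\le\rho/2$, $\|u_\ell\|_4\le\rho/2$ and $\|M_\ell\|_{\rm op}\le R_1+\frac12$. So $\mathcal B$ is open in $\mathcal M$, and its closure is compact and lies in the interior of $\Omega$.

The quantities bounded in (7) are nonincreasing along the flow, by Lemma 4.3. Hence a trajectory stays in $\mathcal B$, and so do its limit points. By Łojasiewicz's theorem, a precompact trajectory of an analytic gradient flow converges to a stationary point. This proves claim 1.

**Rank one.** At a stationary point, $\tau=0$ and $\xi=0$ by Lemma 4.2. By Lemma B.3(a), all columns of $Z_\ell$ and $H_\ell$ are multiples of $u_\ell$. These matrices are nonzero because $y\neq0$. The entries of $u_\ell$ lie in $\{0,\pm k^{-1/2}\}$, where $k$ is the size of its support. If no $u_\ell$ has a zero entry, the network is collapsed.

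**Strict saddles.** Suppose $u_{\ell j}=0$, and let $A=e_ju_\ell^\top-u_\ell e_j^\top$. Define $\theta_s$ by replacing $(W_\ell,W_{\ell+1})$ with $(e^{sA}W_\ell,W_{\ell+1}e^{-sA})$. Along this curve $\xi=0$, and the vectors $u_{\ell'}$ with $\ell'\ne\ell$ do not change. Put
$$u(s)=\cos s\,u_\ell+\sin s\,e_j,\qquad v(s)=-\sin s\,u_\ell+\cos s\,e_j.$$
Then $A=v(s)u(s)^\top-u(s)v(s)^\top$. The vector $u(s)^3=k^{-1}\cos^3 s\,u_\ell+\sin^3s\,e_j$ lies in the plane of $u(s)$ and $v(s)$. Therefore
$$\langle v(s),u(s)^3\rangle=-s/k+O(s^3),\qquad\tau(\theta_s)=|\langle v(s),u(s)^3\rangle|.$$
Lemma B.3(b) gives
$$\tfrac d{ds}\Lambda_\alpha(\theta_s)=(4\Gamma_\ell+O(\rho))\big(-s/k+O(s^3)\big).$$
As $D\Lambda_\alpha(\theta)=0$, we get $D^2\Lambda_\alpha[\theta_A,\theta_A]<0$.

The direction $\theta_A$ is tangent to $\mathcal M$, because $Df_i[\theta_A]=\delta_\ell^\top Az_\ell-g_\ell^\top Ah_\ell=0$. At a stationary point, the Riemannian Hessian of $S$ is the restriction of $2D^2\Lambda_\alpha$ to the tangent space. This proves claim 2.

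By the center-stable manifold theorem, the points of $\mathcal M$ whose trajectories converge to a strict saddle form a null set. The saddles need not be isolated (see Lee et al., 2019).

**Collapsed points.** Let $\mathcal C$ be the set of networks with $\xi=0$ and every $u_\ell\in\{\pm m^{-1/2}\}^m$. On $\mathcal C$, the functions $f$ and $S$ are those of a width-one network with activations $\sqrt m\,\phi_\ell(\cdot/\sqrt m)$. They depend only on $(\gamma,f^0)$, and they differ from $f^0$ and $U$ by $O(1/m)$ in $C^2$. Consider the map
$$F_m(\gamma,f^0,\alpha)=\big(f-y,\ \partial_\gamma\Lambda_\alpha,\ \partial_{f^0}\Lambda_\alpha\big).$$
It is within $O(1/m)$ in $C^1$ of $(f^0-y,\frac12\partial_\gamma U,\frac12\partial_{f^0}U-\alpha)$. The latter vanishes at $(\gamma_\star,y,\alpha_\star)$, where its Jacobian is block triangular and invertible. So for large $m$, the map $F_m$ is bi-Lipschitz on a fixed neighborhood of this point. It has exactly one zero there, at distance $O(1/m)$.

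Every collapsed stationary point in $\mathcal B$ corresponds to this zero. All of them therefore have the same features up to signs, and the same value $S_m=S_\star+O(1/m)$. Undoing the normalization gives the stated formula.

Almost every point of $\mathcal B$ flows to such a point. So $S\ge S_m$ almost everywhere on $\mathcal B$, and hence everywhere by continuity. This proves claim 3. ∎

## D Full Proof of Theorem 3.5

### D.1 The Linear Flows

**Lemma D.1.** *For each $R_0$ there is $c_0>0$ such that the following holds, with constants independent of $m$. Suppose that initially $R\le R_0$, $\gamma_1\ge1/R_0$ and $\|f^0\|\le c_0$.*

*(a) The linear loss flow converges to an interpolant, and at time $t$ it is within $Ce^{-ct}$ of its limit.*

*(b) The linear sharpness flow from this limit exists for all time and has $\zeta\le Ce^{-ct}$.*

*Along both flows, $R\le C$ and $\gamma_1\ge c$.*

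*Proof.* (a) Let $r=\|f^0-y\|$. Then $dr/dt\le-\mu\gamma_1^2r$. For a time $t_0$ independent of $m$, we have $R\le2R_0$ and $\gamma_1\ge1/(2R_0)$. So if $c_0$ is small, then $r\le(1-c)\|y\|$ for all $t\ge t_0$.

From then on $\|f^0\|\ge c$. Since $f^0=X^\top W_1^\top g_1^0$, this gives $\gamma_1\ge c/\|W_1\|$. Consequently,
$$\frac d{dt}\log\|W_1\|^2=-\frac{2\langle f^0-y,f^0\rangle}{\|W_1\|^2}\le C\gamma_1^2r\le-C\frac{dr}{dt}.$$
As $\|W_1(t_0)\|\le2\sqrt nR_0$, it follows that $\|W_1\|\le C$, $\gamma_1\ge c$ and $r\le Ce^{-ct}$.

Finally, $\|d\theta/dt\|^2=-r\,dr/dt$ and $\|d\theta/dt\|\ge cr$. So the length of the trajectory after time $t$ is at most $Cr(t)$. This proves convergence and bounds $R$.

(b) Along the flow $S^0\le C$. By (5), $V\le C$ and $\log\gamma$ stays in a fixed ball, whatever the current value of $R$. We test the gradient in two kinds of tangent direction.

Scaling $\xi$ preserves $f^0$ and gives $2V\le\|\nabla S^0\|\|\xi\|$. By (6), $\sqrt V\le CR\|\nabla S^0\|$.

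Next let $P=u_\ell u_\ell^\top$, and replace $(W_\ell,W_{\ell+1})$ by $(e^{-sP}W_\ell,W_{\ell+1}e^{sP})$. This curve has speed at most $2R$ at $s=0$. It adds $s$ to $\log\gamma_\ell$, and it fixes $f^0$, the other $\gamma$'s and all the $E$'s. Hence
$$|\partial_{\log\gamma_\ell}U|\le2R\|\nabla S^0\|+2V\le CR\|\nabla S^0\|.$$

The function $U$ is strongly convex in $\log\gamma$ on the ball. The two estimates therefore give
$$S^0-S_\star\le CR^2\|\nabla S^0\|^2. \tag{13}$$
Since $dR/dt\le\|\nabla S^0\|$ almost everywhere, (13) implies that $\log R+C\sqrt{S^0-S_\star}$ is nonincreasing. So $R\le C$, and the flow exists for all time. Now (13) gives exponential decay of $S^0-S_\star$, and $\zeta^2\le C(S^0-S_\star)$ by (5) and (6). ∎

### D.2 Proof of Lemma 4.4

For a suitable $R_0$, the hypotheses of Lemma D.1 hold with probability tending to one. Indeed, the Gaussian matrices have bounded operator norm. Each ratio $\gamma_\ell^2/\gamma_{\ell+1}^2$ is distributed as $\chi^2_m/m$ times a constant in $[1/K,K]$. Given the upper layers, each $f_i^0$ is a centered Gaussian of variance $O(\gamma_1^2/m)$. We condition on this event.

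The maps $(W_\ell,W_{\ell+1})\mapsto(OW_\ell,W_{\ell+1}O^\top)$, with $O$ orthogonal, preserve the event and the Gaussian law. They also commute with both linear flows. So at any fixed time of either flow, $g_\ell^0$ and the columns of $Z^0_\ell$ are bounded, rotation invariant random vectors. Such a vector $v$ has $\mathbb E\|v\|_4^4\le C/m$. Hence $\omega\to0$ in probability. Since $\omega$ is $C$-Lipschitz in time, this holds uniformly on bounded time intervals.

The two nonlinear vector fields are
$$-Df^\top(f-y)\qquad\text{and}\qquad-\big(I-Df^\top(DfDf^\top)^{-1}Df\big)DS.$$
Let $\theta^0$ be a point of the corresponding linear trajectory, and suppose $\omega(\theta^0)+\|\theta-\theta^0\|$ is below a small constant. By Lemma B.1, $DfDf^\top\succeq cI$ at $\theta$. Moreover, the nonlinear field at $\theta$ differs from the linear field at $\theta^0$ by at most $C(\omega(\theta^0)+\|\theta-\theta^0\|)$. By Grönwall's inequality, a nonlinear and a linear trajectory that start $o(1)$ apart stay $o(1)$ apart on any bounded time interval, in probability.

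Apply this to the loss flows up to a large fixed time $t_1$. At that time the nonlinear residual is at most $Ce^{-ct_1}+o(1)$, and $DfDf^\top\succeq cI$ on a ball of fixed radius. As in Lemma D.1(a), the remaining length of the trajectory is at most $C$ times the residual. So the trajectory stays in the ball and converges to a point of $\mathcal M$. As $t_1$ is arbitrary, the distance from $\Phi(\theta[0])$ to the linear limit tends to zero in probability.

Now apply the comparison to the sharpness flows, up to a fixed time at which the linear flow has $\zeta\le\rho'/2$. The quantities $R$ and $\zeta$ are $C$-Lipschitz there, and $\|u_\ell\|_4^4\le C\omega^2=o(1)$. The lemma follows, with $R_1$ equal to one plus the bound on $R$ in Lemma D.1. ∎

### D.3 Proof of Theorem 3.5

At the point given by Lemma 4.4, Lemma B.1 gives $S\le S_\star+C\rho'$. For small $\rho'$ this point lies in $\mathcal B$. By Theorem 3.4, the flow converges to a stationary point $\theta^*\in\mathcal B$.

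By Fact A.1, $\Phi$ is a submersion near $\mathcal M$. It is invariant under the loss flow, so it is a submersion on all of $\mathcal U$. Preimages of null sets under $\Phi$ are therefore null. The initialization has a density, so almost surely $\theta^*$ is not a strict saddle. Hence it is collapsed.

For the rate, let $\theta\in\mathcal M$ be close to $\theta^*$. Then $u_{\ell j}^2\ge1/(2m)$ for all $\ell,j$, and
$$\tau^2\ge\sum_ju_{\ell j}^2\big(u_{\ell j}^2-\|u_\ell\|_4^4\big)^2\ge\frac1{2m}\sum_j\Big(u_{\ell j}^2-\frac1m\Big)^2 .$$
So $\|u_\ell-u_\ell^*\|\le C_m\tau$. Set $\xi=0$ and rotate each $u_\ell$ to $u_\ell^*$. By Lemma 4.2, this gives $\theta'\in\mathcal C$ within $C_m\|\nabla S(\theta)\|$ of $\theta$.

At $\theta'$, with the multiplier $\alpha(\theta)$, we have $\|F_m\|\le C_m\|\nabla S(\theta)\|$. Move $(\gamma,f^0,\alpha)$ to the zero of $F_m$. Since $F_m$ is bi-Lipschitz, this gives $\theta''\in\mathcal C\cap\mathcal M$ and a multiplier $\alpha''$ with
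$$\|\theta-\theta''\|\le C_m\|\nabla S(\theta)\|,\qquad S(\theta'')=S_m.$$

By (9) and Lemma B.3(a), the gradient $D\Lambda_{\alpha''}(\theta'')$ lies in the span of the directions obtained by varying $\gamma$ and $f^0$. Since $F_m=0$, this gradient vanishes. Therefore
$$0\le S(\theta)-S_m=2\big(\Lambda_{\alpha''}(\theta)-\Lambda_{\alpha''}(\theta'')\big)\le C\|\theta-\theta''\|^2\le C_m\|\nabla S(\theta)\|^2.$$
This inequality gives exponential decay of $S-S_m$. It also bounds the remaining length of the trajectory by $C_m\sqrt{S-S_m}$. ∎

## E Proofs for the Flattest Networks

In this appendix we use the original activation, without the normalization of Section 4.1.

### E.1 Proof of Theorem 3.6 and the Upper Bound in Theorem 3.7

In both theorems, $\phi$ is odd and $\phi(z)=\nu z+\kappa z^p+O(z^{p+2})$ with $\kappa>0$. In Theorem 3.6, $p=3$.

**Lemma E.1.** *Let $L\ge2$, and let $t>0$ be smaller than a constant depending on $\phi$ and $L$. Suppose*
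$$y=\sum_{k=1}^r\beta_ks_k+b,\qquad s_k\in\{\pm1\}^n,\qquad\|b\|_\infty\le t^{p+2}.$$
*Then there is an interpolant of width $2r+1$, with all feature ranks at most $r+1$, such that $S\le Cnr(1+\|\beta\|^2)t^2$. Here $C$ depends only on $\phi$ and $L$.*

*Proof.* In each of the layers $1,\dots,L-1$, let neuron $k\le r$ have output vector $t^{p+1}s_k$ on the data. In the first layer this is possible because the inputs are linearly independent and $\phi$ is invertible near zero. In the later layers, diagonal weights suffice because $\phi$ is odd.

In layer $L$, attach two neurons to neuron $k$, with pre-activations $ts_k$ and $2ts_k$. Give them output weights $\beta_kA_1$ and $\beta_kA_2$, where
$$A_1\phi(t)+A_2\phi(2t)=1,\qquad A_1\phi'(t)+2A_2\phi'(2t)=0.$$
The determinant of this system is $\nu\kappa(p-1)(2^p-2)t^p+O(t^{p+2})$, so $A_1,A_2=O(t^{-p})$. The pair contributes $\beta_ks_k$ to the output. Since $\phi'$ is even, it sends zero gradient back to neuron $k$ on every sample.

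Use one more neuron in each layer to form a separate chain, with unit connecting weights and output weight $t$. Choose its first-layer weights so that its last activation is $b_i/t$ on sample $i$. Its activations are $O(t^{p+1})$ and its backpropagated values are $O(t)$. Set all other weights to zero.

The network interpolates, and for $1\le\ell<L$,
$$\|h_\ell^i\|^2\le Crt^{2p+2},\quad\|\delta_\ell^i\|^2\le Ct^2,\quad\|h_L^i\|^2\le Crt^2,\quad\|\delta_L^i\|^2\le C(1+\|\beta\|^2)t^{-2p}.$$
Substituting into (1) proves the lemma. ∎

For Theorem 3.6, let $r$ be the power of two with $n\le r<2n$. Let $s_1,\dots,s_r$ be the rows of a Hadamard matrix of order $r$, restricted to $n$ columns. Then $\sum_ks_ks_k^\top=rI_n$, so we can take $b=0$. Pad the network with zero neurons to width $m$.

All the Gram matrices $Z_\ell^\top Z_\ell$ and $H_\ell^\top H_\ell$ are positive multiples of $I_n$. Since $H_L$ has rank $n$, the network lies in $\mathcal M$. Letting $t\to0$ gives $S\to0$. Every interpolant has $S\ge\|H_L\|^2>0$, so the infimum is not attained. This proves Theorem 3.6.

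For the upper bound in Theorem 3.7, use the signed binary expansion of the labels. This gives $\beta_k=B2^{-k}$ and $\|b\|_\infty\le B2^{-r}$. For large $r$, take $t=(B2^{-r})^{1/(p+2)}$. Then
$$S_{\min}(r+1)\le Cnr\,2^{-2r/(p+2)}.\qquad∎$$

### E.2 Proof of the Lower Bound in Theorem 3.7

For a polynomial $G$ on $\mathbb R^r$, let
$$K_\epsilon(G)=\{G(v):\ \|v\|\le1,\ \|DG(v)\|\le\epsilon\}.$$
The next lemma is a form of the quantitative Sard theorem of Yomdin (1983). We prove it to make the dependence on $r$ explicit, using the polar curve method of D'Acunto and Kurdyka (2006).

**Lemma E.2.** *If $\deg G\le\Delta$ with $\Delta\ge1$, then $K_\epsilon(G)$ has Lebesgue measure at most $8r(2\Delta)^r\epsilon$.*

*Proof.* Let $P(v)=\|v\|^2+\|DG(v)\|^2/\epsilon^2$. By Sard's theorem, the map $(v,\lambda)\mapsto DP(v)-\lambda DG(v)$ has a regular value $w$ with $\|w\|\le1/2$. Its preimage is a smooth curve in $\mathbb R^{r+1}$. Let $\mathcal T$ be the part of this curve where $P<4$.

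Almost every $t\in K_\epsilon(G)$ is a regular value of $G$. For such $t$, minimize the coercive function $P(v)-\langle w,v\rangle$ on $\{G=t\}$. The minimum is at most $5/2$, so the minimizer satisfies $P\le5/2+\sqrt P/2$, and hence $P<4$. Together with its Lagrange multiplier, the minimizer lies on $\mathcal T$.

On $\mathcal T$ we have $\|v\|<2$ and $\|DG\|<2\epsilon$. Therefore
$$|K_\epsilon(G)|\le\int_{\mathcal T}|dG|\le2\epsilon\sum_{k=1}^r\int_{-2}^2\#\big(\mathcal T\cap\{v_k=s\}\big)\,ds.$$
For almost every $s$, the points counted are nondegenerate solutions of $r$ equations of degree at most $2\Delta$ in $r$ unknowns. By Bézout's theorem there are at most $(2\Delta)^r$ of them. ∎

**Few labels are nearly critical.** Put $\Delta=p^L$ and
$$\epsilon=\min\Big\{\frac1\nu,\ \frac1{32LBr(2\Delta)^r}\Big\}\ge e^{-Cr}.$$
For a fixed $G$ of degree at most $\Delta$, each label lies in $K_\epsilon(G)$ with probability at most $1/(4L)$. We need this uniformly in $G$.

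The polynomial $G$ has $k=\binom{r+\Delta}{\Delta}$ coefficients. The condition $t\in K_\epsilon(G)$ has $r$ existential quantifiers and three polynomial conditions of degree $O(\Delta)$ in $t$, $v$ and the coefficients. By quantifier elimination (Renegar, 1992), it is equivalent to a Boolean combination of $s=(2\Delta)^{O(rk)}$ polynomial inequalities of degree $\Delta'=(2\Delta)^{O(r)}$.

A family of sets defined in this way has VC dimension at most $2k\log_2(8e\Delta's)$ (Goldberg and Jerrum, 1995). Here this is at most $Cr^{2\Delta+1}$, which is at most $C\sqrt n$ when $r\le n^{1/(4\Delta+2)}$.

Apply the Vapnik–Chervonenkis inequality, whose symmetrization proof needs only independence, and take a union bound over these $r$. With probability at least $1-Ce^{-cn}$, every $K_\epsilon(G)$ contains at most $n/(2L)$ of the labels.

**Flat samples have nearly critical labels.** Take an interpolant with $\operatorname{rank}Z_\ell\le r$ for all $\ell$. Let $O_\ell$ be an $m\times r$ matrix whose nonzero columns form an orthonormal basis of the column space of $Z_\ell$. Let $G_\ell(v)$ be the output of the network when the pre-activation of layer $\ell$ is set to $O_\ell v/\nu$. This is a polynomial of degree at most $\Delta$.

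Suppose $\|Df_i\|\le\nu\epsilon\le1$. By (1), $\|h_L^i\|\le1$. Let $\ell\ge1$ be the first layer with $\|h^i_\ell\|\le1$. Then $\|h_{\ell-1}^i\|\ge1$, so (1) gives $\|\delta_\ell^i\|\le\nu\epsilon$. Also $\|z_\ell^i\|\le1/\nu$, because $|\phi(z)|\ge\nu|z|$. The point $v=\nu O_\ell^\top z^i_\ell$ now shows that $y_i\in K_\epsilon(G_\ell)$.

The $L$ sets $K_\epsilon(G_\ell)$ together contain at most $n/2$ labels. So at least $n/2$ samples have $\|Df_i\|>\nu\epsilon$, and
$$S\ge n\nu^2\epsilon^2/2\ge ne^{-Cr}.\qquad∎$$

### E.3 Proof of Proposition 3.8

Fix a sample $i$ and put $t_\ell=\|z_\ell^i\|^2$. The output is homogeneous of degree $3^{L+1-\ell}$ in $z_\ell^i$, so $\langle\delta_\ell^i,z_\ell^i\rangle=3^{L+1-\ell}y_i$. The Cauchy–Schwarz and power mean inequalities give
$$\|\delta_\ell^i\|^2\ge9^{L+1-\ell}/t_\ell,\qquad\|h_\ell^i\|^2\ge t_\ell^3/m^2.$$
Hence
$$\|Df_i\|^2\ge\frac{9^L}{t_1}+\sum_{\ell=2}^L\frac{9^{L+1-\ell}t_{\ell-1}^3}{m^2t_\ell}+\frac{t_L^3}{m^2}.$$
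The right side is strictly convex and coercive in $\log t$. So it has a unique minimizer $t^*$, which does not depend on $i$.

Take $z_\ell^i=y_i\sqrt{t^*_\ell/m}\,\mathbf 1$, with each of $W_2,\dots,W_{L+1}$ having equal entries. This interpolant attains the minimum for all samples at once.

Every minimizer must therefore attain equality in all the inequalities above. Equality in the power mean inequality gives $|z_{\ell j}^i|=\sqrt{t_\ell^*/m}$ for all $i,j$. So $\phi'(z_\ell^i)$ does not depend on $i$, and neither does $\delta_\ell^i$. Equality in the Cauchy–Schwarz inequality then gives $z_\ell^i=y_i3^{\ell-L-1}t^*_\ell\,\delta_\ell$. Thus the network is collapsed. ∎
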